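\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The exact price of time-uniform conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction sets are often calibrated on a stream of data, with the analyst deciding from the data when to stop. Scharfstein and Kuchibhotla (2026) introduced time-uniform conformal (TUC) prediction, which requires expected coverage $1-\alpha$ at every such time, and proposed a quantile rule whose coverage converges to $1-\alpha$. We show that a quantile rule cannot have both properties, so that their main theorem fails as stated, and we replace it with a sharp one. Some overcoverage $\eps>0$ must remain in the limit. For each $\eps$ we give an explicit TUC procedure whose overcoverage at times $\log(1/\eps)\ll t\ll\eps^{-2}$ is, to leading order, $\sqrt{\alpha(1-\alpha)\log(1/(t\eps^2))/t}$. No calibration rule with the same $\eps$ improves on this procedure by more than $o(t^{-1/2})$, at any of these times or under any continuous score distribution. The same performance is attained with a score learned online. Under a margin condition, the lower bound extends to the volume of arbitrary prediction sets. We also construct a rule that meets the TUC requirement with equality and is exactly minimax in finite samples.
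\end{abstract}

\section{Introduction}\label{sec:intro}

A prediction from a black box model is most useful when it comes with a statement of how wrong it may be. Conformal prediction \citep{vovk2005} supplies such a statement without modelling assumptions. From $n$ IID observations with law $\mu_Z$, it builds a set $\hC_n$ whose probability content $M_n=\mu_Z(\hC_n)$ satisfies $\E[M_n]\ge 1-\alpha$. Tolerance regions \citep{wilks1941}, also called PAC prediction sets, instead satisfy $\PP(M_n\ge1-\alpha)\ge1-\delta$.

Both guarantees need $n$ to be fixed beforehand. They do not protect an analyst who keeps collecting data until the set looks small enough. \citet{sk2026} therefore asked for sets $\hC_1,\hC_2,\dots$ with $\E[M_T]\ge1-\alpha$ at every random time $T$, and showed that this amounts to
\begin{equation}\label{eq:tuc}\tag{TUC}
\E\Big[\inf_{t\ge1}M_t\Big]\ \ge\ 1-\alpha .
\end{equation}
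Their main result (Theorem 2.2 there) states that \eqref{eq:tuc} holds if a fixed score is thresholded at its order statistic of rank $\lceil(t+1)(1-\alpha+u_t)\rceil$. The offset $u_t$ has leading term $\sqrt{2\alpha(1-\alpha)\log(1/h(t))/t}$, for a probability mass function $h$ chosen by the analyst. They give an online analogue and ask whether the widths can be improved in finite samples.

The PAC version of the problem, $\PP(\inf_tM_t\ge1-\alpha)\ge1-\delta$, is well understood. It can be solved with confidence sequences for quantiles \citep{howard2022,avelin2023,sk2026} or by betting \citep{xu2024}. \citet{hultberg2026} treat bounded losses and show that offsets of order $\sqrt{\log\log t/t}$ are optimal, and \citet{fang2026} controls average miscoverage under distribution shift. These results do not determine the cost of \eqref{eq:tuc}.

The closest valid methods come from sequential Monte Carlo testing \citep{besag1991,fay2007,gandy2009}, because excluding a test point at some time is the same as rejecting its exchangeability with the calibration stream. Read in this way, the binomial mixture test of \citet{fischer2024} gives TUC sets whose content tends to $1-\alpha+\eps$, for a chosen $\eps>0$. Any time-uniform PAC method run at level $1-\alpha+\eps$ with $\delta=\eps$ also satisfies \eqref{eq:tuc}; compare Lemma 2 of \citet{stoepker2024}.

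Our starting point is that this slack cannot be removed. We prove this under a requirement weaker than \eqref{eq:tuc}, namely
\begin{equation}\label{eq:st}\tag{ST}
\E[M_T]\ge1-\alpha\quad\text{for every bounded stopping time }T.
\end{equation}
Write $p=1-\alpha$ and define the \emph{residual overcoverage} of a procedure as
\[
\Delta=\liminf_{N\to\infty}\E[(M_N-p)_+].
\]

\begin{proposition}\label{prop:floor}
If \eqref{eq:st} holds, then $\E[(p-M_t)_+]\le\E[(M_N-p)_+]$ for all $t<N$. Hence $\E[(p-M_t)_+]\le\Delta$ for every $t$.
\end{proposition}
\begin{proof}
See Section~\ref{pf:floor}.
\end{proof}

Apply this to the rule of \citet{sk2026} with a continuously distributed score. Suppose that $\log(1/h(t))=o(t)$, as holds for the discretized log-normal $h$ in their experiments. Then $u_t\to0$, so for large $t$ the content $M_t$ has a Beta law that concentrates at $p$. Thus $\Delta=0$, whereas $\E[(p-M_t)_+]>0$. The rule violates \eqref{eq:st}, and \emph{their Theorem 2.2 is false as stated}. The offending stopping rule is a natural one: stop at time $t$ if the threshold is below a given number, and otherwise continue to time $N$. The gap lies in their Lemma 1, which deduces $\E[\max_tX_t]\le0$ from $\E[\max_tc_tX_t]\le0$ for unequal weights $c_t>0$. Their online rule (Theorem 3.1 there) fails in the same way when its offsets vanish, as one sees by never updating the score. This argument does not concern their PAC theorems.

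The right question is therefore how small the sets can be at time $t$, given a tolerance $\eps$ for the residual overcoverage. Table~\ref{tab:rates} gives the answer to leading order for $\eps=N^{-1/2}$, the sampling error at a sample size $N$. Our upper and lower bounds in fact agree up to an additive $o(t^{-1/2})$, and one procedure attains the lower bound at all these times. At time $N$ its overcoverage is $O(N^{-1/2})$, with no logarithmic factor, and it remains valid after $N$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}\hline
Method & Satisfies \eqref{eq:tuc} & Offset at time $t$\\ \hline
\citet{sk2026} & no & $\sigma\sqrt{2\log(1/h(t))/t}$\\
Time-uniform PAC ranks with $\delta=\eps$ & yes & at least $\sigma\sqrt{\log(N)/t}$\\
Ranks from \citet{fischer2024} & yes & $\sigma\sqrt{\log(N)/t}$\\
Theorems~\ref{thm:split} and~\ref{thm:online} & yes & $\sigma\sqrt{\log(N/t)/t}$\\
Lower bound (Theorem~\ref{thm:envelope}) & & $\sigma\sqrt{\log(N/t)/t}$\\ \hline
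\end{tabular}
\caption{Leading terms for $\eps=N^{-1/2}$ and $\log N\ll t\ll N$, where $\sigma^2=\alpha(1-\alpha)$.}
\label{tab:rates}
\end{table}

\paragraph{Notation and assumptions}
The observations $Z_1,Z_2,\dots$ and the test point $Z$ are IID with law $\mu_Z$ on $\mathcal Z$, and $\alpha\in(0,1)$ is fixed. The set $\hC_t$ depends measurably on $Z_1,\dots,Z_t$ and on an independent random seed, which stopping times may also use. For scores $R_1,\dots,R_n$, we write $R_{k:n}$ for the $k$th smallest, with $R_{0:n}=-\infty$ and $R_{n+1:n}=\infty$. The standard normal CDF is $\Phi$, and $\kl(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. For $\eps\in(0,\alpha)$, put
\[
\rho=p+\eps,\qquad \Lambda=\Lambda_t=\max\Big\{\log\frac1{t\eps^2},\,0\Big\}.
\]

\paragraph{Organization}
Section~\ref{sec:split} treats a fixed score and contains the explicit procedure, the matching lower bound and the exactly minimax rule. Section~\ref{sec:online} lets the score be learned from the stream. Section~\ref{sec:size} compares volumes among all set-valued procedures, and Section~\ref{sec:disc} discusses limitations. Proofs are collected in Appendix~\ref{sec:proofs}.

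\section{Split time-uniform conformal prediction}\label{sec:split}

Fix a score $R:\mathcal Z\to\mathbb R$, and let $R_t=R(Z_t)$ have CDF $F$. A \emph{threshold procedure} reports $\hC_t=\{z:R(z)\le\hq_t\}$, where $\hq_t\in[-\infty,\infty]$ is any measurable function of $R_1,\dots,R_t$ and the seed. Then $M_t=F(\hq_t)$. The threshold need not be an order statistic.

Our building block is the rank of the fixed-sample tolerance limit of \citet{wilks1941},
\[
k(n,\delta)=\min\{k\in\{0,\dots,n+1\}:\ \PP(\Bin(n+1,\rho)>k)\le\delta\}.
\]
The test of \citet{fischer2024} corresponds to the constant choice $\delta=\eps/\alpha$. However, \eqref{eq:tuc} charges an error by its depth. A dip below $\rho$ at time $t$ has depth at most of order $t^{-1/2}$, so we can afford to let it occur with probability nearly $\eps\sqrt t$. The error probability should thus \emph{grow} with time. We take
\begin{equation}\label{eq:delta}
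J=\Big\lceil\log_2\frac{25}{\eps^2}\Big\rceil,\qquad i_j=(J-j)_+,\qquad \delta_j=\frac{2^{-i_j/2}}{2(i_j+1)^2},\qquad j\ge0 .
\end{equation}

\begin{algorithm}[h]
\caption{Split TUC prediction with residual overcoverage $\eps$}\label{alg:split}
\begin{algorithmic}
\Require Score $R$; $\alpha\in(0,1)$; $\eps\in(0,\alpha)$.
\For{$t=1,2,\dots$}
\State Record $R_t=R(Z_t)$ and put $j=\lfloor\log_2t\rfloor$.
\State Output $\hC_t=\{z:R(z)\le R_{k(t,\delta_j):t}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:split}
Algorithm~\ref{alg:split} satisfies \eqref{eq:tuc} for every $F$. If $F$ is continuous, then $\Delta=\eps$, and for every $t\ge1$,
\[
\E[M_t]-p\ \le\ \eps+\sqrt{\frac{\rho(1-\rho)y_t}{t}}+\frac{y_t}{6t},\qquad\text{where}\quad y_t=\Lambda_t+4\log(1+\Lambda_t)+15 .
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:valid}. The main step is a maximal inequality for the expected depth of the worst dip of a sequence of tolerance limits.
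\end{proof}

For $t\ge50\eps^{-2}$ we have $\delta_j=1/2$. The rank is then a median of $\Bin(t+1,\rho)$, so the algorithm is essentially ordinary split conformal prediction at level $\rho$. The earlier boundary $\sqrt{\log(N/t)/t}$, with $N=\eps^{-2}$, has the shape of the finite-horizon bandit index of \citet{lai1987}.

We now show that this boundary is forced. Let $\mathcal T(\eps)$ be the class of threshold procedures that satisfy \eqref{eq:st} and $\Delta\le\eps$ under every continuous $F$. It contains Algorithm~\ref{alg:split}. It also contains every procedure that is valid up to a finite horizon $N$ and has $\sup_F\E_F[(M_N-p)_+]\le\eps$, once we freeze the set at time $N$. Limits are taken along any sequence of pairs $(\eps,t)$ with
\begin{equation}\label{eq:regime}
\Lambda\to\infty,\qquad \limsup\frac{\Lambda}{2t}<\log\frac1p .
\end{equation}
Define $p_*\in(p,1)$, $\sigma_*$ and, for $\xi\in\mathbb R$, the level $x_\xi$ by
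\[
2t\,\kl(p_*,p)=\Lambda,\qquad \sigma_*^2=p_*(1-p_*),\qquad x_\xi=p_*+\frac{\xi\sigma_*}{\sqrt t}.
\]
A Taylor expansion gives $p_*=p+\sigma\sqrt{\Lambda/t}+O(\Lambda/t)$.

\begin{theorem}\label{thm:envelope}
Let $F$ be any continuous CDF.
\begin{enumerate}[label=(\alph*)]
\item Every procedure in $\mathcal T(\eps)$ satisfies, for $t\ge1$, $0<b<p$, $b<x<1$ and $a\in[0,1]$,
\[
\PP_F(M_t\le x)\le\PP(\Bin(t,x)>ta)+\frac{\eps}{p-b}\,e^{t\kl(a,b)} .
\]
In particular, $\PP_F(M_t<1)\le e(t+1)\,\eps\,p^{-(t+1)}$.
\item Under \eqref{eq:regime}, every sequence of procedures in $\mathcal T(\eps)$ satisfies
\[
\limsup\PP_F(M_t\le x_\xi)\le\Phi(\xi)\quad\text{for all }\xi\in\mathbb R .
\]
\item Under \eqref{eq:regime}, Algorithm~\ref{alg:split} satisfies $\PP_F(M_t\le x_\xi)\to\Phi(\xi)$ for all $\xi\in\mathbb R$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:envelope}. A set that is too small under $F$ undercovers under a tilted distribution, and Proposition~\ref{prop:floor} limits how often this may happen.
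\end{proof}

Put $t_*=\log(1/\eps)/\log(1/p)$, fix $c>0$ and let $\eps\to0$. By part (a), at times $t\le(1-c)t_*$ every procedure in $\mathcal T(\eps)$ has content one with probability tending to one. For $(1+c)t_*\le t=o(\eps^{-2})$, parts (b) and (c) show that Algorithm~\ref{alg:split} is asymptotically the stochastically smallest. This holds at each $F$, and not only in the worst case.

The finite-sample question also has an exact answer, once the analyst says which times matter. Let $h$ be a probability mass function on $\{1,2,\dots\}$. Let $\ell(x)=\int_0^x\ell'(u)\,du$, where $\ell':[0,1]\to[0,1]$ is nondecreasing and $\ell(1)>0$. The main example is the overcoverage $\ell(x)=(x-p)_+$. Define the risk
\[
\mathcal R_F=\sum_{t\ge1}h(t)\,\E_F[\ell(M_t)].
\]
Put $H(t)=\sum_{s\ge t}h(s)$ and $w_t(s)=\E[\ell'(\mathrm{Beta}(s+1,t-s+1))]$ for $0\le s\le t$. For $\lambda>0$, let $N=N(\lambda)$ be the smallest integer $N\ge0$ with $H(N+1)\le\lambda$. Starting from $D_{N+1}(s)=\lambda-H(N+1)w_{N+1}(s)$, compute for $t=N,\dots,1$
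\begin{equation}\label{eq:dp}
D_t(s)=\Big(\frac{s+1}{t+2}D_{t+1}(s+1)+\frac{t+1-s}{t+2}D_{t+1}(s)-h(t)w_t(s)\Big)_+ .
\end{equation}
Let $k_t^\lambda$ be the smallest $s\in\{0,\dots,t\}$ with $D_t(s)=0$. If there is none, or if $t>N$, put $k_t^\lambda=t+1$. Finally, set $\hq^{\,\lambda}_t=\min_{s\le t}R_{k^\lambda_s:s}$.

\begin{theorem}\label{thm:exact}
There are $\lambda_1,\lambda_2>0$ and $\theta\in[0,1]$ such that the procedure which follows $\hq^{\,\lambda_1}$ with probability $\theta$, and $\hq^{\,\lambda_2}$ otherwise, has these properties.
\begin{enumerate}[label=(\alph*)]
\item It satisfies \eqref{eq:tuc} for every $F$, with equality for every continuous $F$.
\item Its risk takes the same value $\mathcal R^*$ at every continuous $F$.
\item Every threshold procedure that satisfies \eqref{eq:tuc} for all continuous $F$ has $\sup_F\mathcal R_F\ge\mathcal R^*$, where the supremum is over continuous $F$.
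\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:exact}. Choosing when to exclude the test point is an optimal stopping problem for a P\'olya urn, and \eqref{eq:dp} solves it. Ramsey's theorem then shows that the numerical values of the scores cannot help in the worst case. We borrow this last device from \citet{moran1985} and \citet{correa2019}.
\end{proof}

A rule with prespecified ranks has the same risk at every continuous $F$. Part (c) therefore shows that no valid rule of that form has smaller risk at even one such $F$. The recursion takes $O(N^2)$ steps, and the multipliers are located by bisection. Optimized boundaries for truncated Monte Carlo tests, under other criteria, were studied by \citet{silva2013}.

\section{Online time-uniform conformal prediction}\label{sec:online}

A score fixed in advance cannot benefit from the stream. Like \citet{sk2026}, we refresh it on geometric epochs. We separate the time at which a score is frozen from the time at which it is first used, so that it enters service with nearly the whole stream as calibration data. Fix integers $0\le m_j\le2^{j-1}$, and let $\hR^{(j)}$ be any score computed from $Z_1,\dots,Z_{m_j}$ and the seed. For $t\ge2^j$, let $\hq_{t,j}$ be the order statistic of rank $k(t-m_j,\delta_j)$ among $\hR^{(j)}(Z_{m_j+1}),\dots,\hR^{(j)}(Z_t)$, and put
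\[
\hC_{t,j}=\{z:\hR^{(j)}(z)\le\hq_{t,j}\}.
\]

\begin{algorithm}[h]
\caption{Online TUC prediction with residual overcoverage $\eps$}\label{alg:online}
\begin{algorithmic}
\Require A training algorithm; training sizes $(m_j)$; $\alpha\in(0,1)$; $\eps\in(0,\alpha)$.
\State Save the initial score as $\hR^{(j)}$ for each $j$ with $m_j=0$.
\For{$t=1,2,\dots$}
\State Record $\hR^{(j)}(Z_t)$ for each saved score.
\State Update the running score with $Z_t$, and save it as $\hR^{(j)}$ for each $j$ with $m_j=t$.
\State Output $\hC_t=\hC_{t,j}$ for $j=\lfloor\log_2t\rfloor$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
The following hold for every training algorithm.
\begin{enumerate}[label=(\alph*)]
\item For every $\mu_Z$, we have $\E[\inf_{j\ge0}\inf_{t\ge2^j}\mu_Z(\hC_{t,j})]\ge p$. Hence Algorithm~\ref{alg:online} satisfies \eqref{eq:tuc}.
\item Suppose that each $\hR^{(j)}(Z)$ has a continuous distribution given $\hR^{(j)}$. Then $\Delta=\eps$. Moreover, with $j=\lfloor\log_2t\rfloor$ and $n=t-m_j$,
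\[
\E[M_t]-p\le\eps+\sqrt{\frac{\rho(1-\rho)y_t}{n}}+\frac{y_t}{6n}.
\]
\item If, in addition, \eqref{eq:regime} holds and $m_j\sqrt\Lambda=o(t)$, then $\liminf\PP(M_t\le x_\xi)\ge\Phi(\xi)$ for all $\xi\in\mathbb R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (a) and (b) are proved in Section~\ref{pf:valid}, and part (c) in Section~\ref{pf:envelope}.
\end{proof}

\paragraph{Practical considerations}
By part (a), the analyst may report any available set $\hC_{s,j}$ with $s\le t$, such as the smallest, and still have \eqref{eq:tuc}. The choice $m_j=\lfloor2^j/(j+2)\rfloor$ meets the condition in part (c) whenever $\Lambda=o(\log^2t)$, which includes every $\eps$ that is polynomial in $1/t$. Learning the score then costs nothing at the scale $t^{-1/2}$. If the model is trained online, only score values need to be kept from past observations.

\section{Oracle inequalities for the size of prediction sets}\label{sec:size}

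Theorem~\ref{thm:envelope} leaves open whether sets of another shape could do better. We now compare all set-valued procedures by volume. Let $\mathcal Z=[0,1]^d$, with Lebesgue measure $L$. For a distribution $Q$ with a density, the oracle volume at level $x$ is
\[
V_Q(x)=\inf\{L(C):Q(C)\ge x\}.
\]
Let $\mathcal S(\eps)$ be the class of all procedures that, under every $Q$ with a density, satisfy \eqref{eq:st} and
\begin{equation}\label{eq:volfloor}
\liminf_{N\to\infty}\E_Q\big[(L(\hC_N)-V_Q(p))_+\big]\le\eps/\alpha .
\end{equation}
The lower bound below is unchanged if $1/\alpha$ is replaced by any other constant. We evaluate procedures at a fixed distribution $P$ with density $f$. The first assumption is a margin condition on $f$. The second concerns density estimators $\hf_j$ computed from $Z_1,\dots,Z_{m_j}$ and the seed.

\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{a:margin} There is $K<\infty$ such that, for each $x$ in a neighborhood of $p$, some $\gamma_x>0$ satisfies $P(f\ge\gamma_x)=x$ and $L(|f-\gamma_x|\le s)\le Ks$ for all $s>0$.
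\item\label{a:est} Almost surely $\hf_j\ge0$ and $L(\hf_j=s)=0$ for all $s$. Also, $\E_Q\|\hf_j-q\|_1\to0$ as $j\to\infty$ for every $Q$ with a density $q$.
\end{enumerate}

\begin{theorem}\label{thm:size}
Assume \ref{a:margin}, and let $\Lambda\to\infty$ with $\Lambda=o(\sqrt t)$.
\begin{enumerate}[label=(\alph*)]
\item Every sequence of procedures in $\mathcal S(\eps)$ satisfies
\[
\limsup\PP_P\big(L(\hC_t)\le V_P(x_\xi)\big)\le\Phi(\xi)\quad\text{for all }\xi\in\mathbb R .
\]
\item Under \ref{a:est}, Algorithm~\ref{alg:online} with $\hR^{(j)}=-\hf_j$ belongs to $\mathcal S(\eps)$. Suppose also that $m_j\sqrt\Lambda=o(t)$ and $\sup_z|\hf_j(z)-f(z)|=o_{\PP}(t^{-1/4})$ under $P$, where $j=\lfloor\log_2t\rfloor$. Then, for this algorithm, the probability in (a) converges to $\Phi(\xi)$ for all $\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:size}.
\end{proof}

If $\gamma_x$ is continuous at $p$, then $V_P'(p)=1/\gamma_p$, and the optimal excess volume is
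\[
L(\hC_t)-V_P(p)=(1+o_\PP(1))\,\frac{\sigma}{\gamma_p}\sqrt{\frac{\log(1/(t\eps^2))}{t}} .
\]
The rate $t^{-1/4}$ suffices because the density error enters quadratically, as is familiar from plug-in level sets \citep{rigollet2009,lei2013}.

For an example, let $f$, extended by zero, be $\beta$-H\"older on $\mathbb R^d$ with $\beta>d/2$. Take $m_j=\lfloor2^j/(j+2)\rfloor$ and $\Lambda=o(\log^2t)$. The positive part of a kernel estimator of suitable order and bandwidth has uniform error $O_\PP((\log m_j/m_j)^{\beta/(2\beta+d)})$, and it is $L^1$-consistent for every density \citep{devroye1985}. Adding a uniform random multiple in $(0,2^{-j})$ of the first coordinate removes flat pieces almost surely. All conditions on the estimator then hold.

\section{Discussion}\label{sec:disc}

Time-uniform PAC prediction and TUC prediction have different costs. The former can converge to the nominal level and pays an iterated logarithm at late times. The latter must keep some residual overcoverage and pays a logarithm at early times. The residual can be made very small, since the burn-in grows only like $\log(1/\eps)$.

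Some questions remain. The constants in \eqref{eq:delta} were not optimized, and we have not run experiments. Theorem~\ref{thm:exact} is exact for \eqref{eq:tuc}, but we do not know the exact minimax risk under the weaker requirement \eqref{eq:st}. Theorems~\ref{thm:split}--\ref{thm:online} apply to regression scores, whereas Theorem~\ref{thm:size} is proved only for Lebesgue volume on a cube. Finally, all our results assume IID data.

\appendix
\section{Proofs of the main results}\label{sec:proofs}

Let $U,U_1,U_2,\dots$ be independent standard uniform variables, with $U_{0:t}=0$ and $U_{t+1:t}=1$. Writing the scores as $R_i=F^{-1}(U_i)$ gives $F(R_{k:t})\ge U_{k:t}$ for all $k,t$ simultaneously, with equality if $F$ is continuous. Recall that $\PP(U_{k:t}\le x)=\PP(\Bin(t,x)\ge k)$ for $x\in(0,1)$.

Put $S_t=\#\{i\le t:U_i<U\}$, and let $\mathcal G_t$ be generated by the relative order of $U,U_1,\dots,U_t$. Then $S_t$ is uniform on $\{0,\dots,t\}$. Since ranks are independent of order statistics, we have almost surely
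\begin{equation}\label{eq:urn}
\{U>U_{k:t}\}=\{S_t\ge k\},\qquad U\mid\mathcal G_t\sim\mathrm{Beta}(S_t+1,\,t-S_t+1).
\end{equation}
In particular, $\PP(S_{t+1}=S_t+1\mid\mathcal G_t)=(S_t+1)/(t+2)$. This urn representation is standard in sequential Monte Carlo testing; see \citet{fischer2024}.

\subsection{Proof of Proposition~\ref{prop:floor}}\label{pf:floor}

Let $T=t$ if $M_t<p$, and $T=N$ otherwise. For a fixed $\mu_Z$, the content $M_t$ is a function of the first $t$ observations and the seed, so $T$ is a bounded stopping time. By \eqref{eq:st},
\[
0\le\E[M_T-p]=-\E[(p-M_t)_+]+\E[(M_N-p)\mathbf 1\{M_t\ge p\}].
\]
The last term is at most $\E[(M_N-p)_+]$. Taking the lower limit in $N$ gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:split} and Theorem~\ref{thm:online}(a),(b)}\label{pf:valid}

Both statements rest on a maximal inequality, which we prove after using it.

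\begin{lemma}\label{lem:max}
For $n\ge1$ and $\delta\in(0,1)$,
\[
\E\Big[\Big(\rho-\inf_{t\ge n}U_{k(t,\delta):t}\Big)_+\Big]\le\frac{\delta}{1-\delta}\sqrt{\frac{\log(1/\delta)}{2(n+1)}} .
\]
\end{lemma}

Algorithm~\ref{alg:split} is Algorithm~\ref{alg:online} with $m_j=0$ and $\hR^{(j)}=R$, so it suffices to treat the latter. Fix $j$ and condition on $Z_1,\dots,Z_{m_j}$ and the seed. The later values of $\hR^{(j)}$ are then IID. Lemma~\ref{lem:max}, with $n=2^j-m_j\ge2^{j-1}$ and $\delta=\delta_j\le1/2$, gives
\[
\E\Big[\Big(\rho-\inf_{t\ge2^j}\mu_Z(\hC_{t,j})\Big)_+\Big]\le c_j:=2\delta_j\,2^{-j/2}\sqrt{\log(1/\delta_j)} .
\]
For $j\ge J$ we have $c_j=2^{-j/2}\sqrt{\log2}$. For $j<J$, put $r=i_j+1\ge2$. Then $\log(1/\delta_j)=\frac{r+1}2\log2+2\log r\le1.3r$, so $c_j\le\sqrt{1.3}\,2^{-J/2}r^{-3/2}$. Therefore
\[
\sum_{j\ge0}c_j\le2^{-J/2}\Big(\frac{\sqrt{\log2}}{1-2^{-1/2}}+\sqrt{1.3}\sum_{r\ge2}r^{-3/2}\Big)\le2^{-J/2}(2.85+1.85)\le\eps .
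\]
The largest shortfall below $\rho$ is at most the sum over $j$ of the shortfalls. Hence the expected infimum of the contents is at least $\rho-\eps=p$, which is part (a).

For part (b), let $j=\lfloor\log_2t\rfloor$. Since $2^{J-j}<100/(t\eps^2)$, we have $i_j\log2\le\Lambda_t+\log100$, and so $i_j+1\le8(1+\Lambda_t)$. It follows that
\begin{equation}\label{eq:y}
2\log(1/\delta_j)=2\log2+i_j\log2+4\log(i_j+1)\le y_t .
\end{equation}
Bernstein's inequality states that a binomial variable $B$ with variance $\nu$ satisfies $\PP(B>\E B+\sqrt{2\nu s}+s/3)\le e^{-s}$. Taking $s=y_t/2$ gives
\[
k(n,\delta_j)\le(n+1)\rho+\sqrt{(n+1)\rho(1-\rho)y_t}+y_t/6,\qquad n=t-m_j .
\]
By continuity, $M_t$ is distributed as $U_{k(n,\delta_j):n}$, whose mean is $k(n,\delta_j)/(n+1)$. This proves the bound on $\E[M_t]$. Now let $t\to\infty$ with $\eps$ fixed. Then $n\ge t/2$ and eventually $\delta_j=1/2$, so $k(n,\delta_j)/(n+1)\to\rho$. Thus $M_t\to\rho$ in probability, and $\E[(M_t-p)_+]\to\eps$. \qed

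\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $\tau=\inf\{t\ge n:S_t\ge k(t,\delta)\}$. Because $U$ is uniform and independent of the $U_i$, \eqref{eq:urn} shows that the left side equals $\PP(\tau<\infty,\,U\le\rho)$. On $\{S_t=s\}$, \eqref{eq:urn} also gives
\begin{equation}\label{eq:post}
\PP(U\le\rho\mid\mathcal G_t)=\PP(\Bin(t+1,\rho)>s).
\end{equation}
This is at most $\delta$ on $\{\tau=t\}\in\mathcal G_t$. Hence
\[
\PP(\tau=t,\,U\le\rho)\le\frac\delta{1-\delta}\,\PP(\tau=t,\,U>\rho).
\]
Sum this over $t>n$ only. With $k=k(n,\delta)$, we have $\{\tau>n\}=\{S_n<k\}$, and so
\[
\PP(\tau<\infty,\,U\le\rho)\le\PP(S_n\ge k,\,U\le\rho)+\frac\delta{1-\delta}\,\PP(S_n<k,\,U>\rho).
\]
Let $B\sim\Bin(n+1,\rho)$. By \eqref{eq:post} and the uniformity of $S_n$, the two probabilities on the right are $\E[(B-k)_+]/(n+1)$ and $\E[(k-B)_+]/(n+1)$. The right side thus equals $\varphi(k)/\{(1-\delta)(n+1)\}$, where
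\[
\varphi(x)=\E[(B-x)_+]+\delta(x-\E B).
\]
The function $\varphi$ is convex with right derivative $\delta-\PP(B>x)$, so $k$ minimizes it over $\mathbb R$. For $\theta>0$, the bound $u_+\le e^{\theta u-1}/\theta$ and Hoeffding's lemma give
\[
\varphi(k)\le\varphi(\E B+y)\le\theta^{-1}\exp\{\theta^2(n+1)/8-\theta y-1\}+\delta y\quad\text{for all }y\in\mathbb R.
\]
Choose $y$ so that the exponential equals $\delta$. This yields $\varphi(k)\le\delta\{\theta(n+1)/8+\log(1/\delta)/\theta\}$. The minimum over $\theta$ is $\delta\sqrt{(n+1)\log(1/\delta)/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:envelope} and Theorem~\ref{thm:online}(c)}\label{pf:envelope}

Under \eqref{eq:regime}, $t\to\infty$, $\eps\sqrt t=e^{-\Lambda/2}\to0$, and $p_*$ stays away from $0$ and $1$. The normal approximations below therefore follow from the Berry--Esseen theorem. We use two lemmas, the second of which is a change of measure.

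\begin{lemma}\label{lem:kl}
Assume \eqref{eq:regime}. Fix $c>0$, put $a_\pm=p_*\pm c/\sqrt t$, and let $b=p+o(t^{-1/2})$. Then $p_*-p\asymp\sqrt{\Lambda/t}$, and
\[
t\kl(a_+,b)\ge\frac\Lambda2+(c-o(1))\sqrt\Lambda,\qquad t\kl(a_-,b)\le\frac\Lambda2-(c-o(1))\sqrt\Lambda .
\]
\end{lemma}

\begin{lemma}\label{lem:tilt}
Let $P(A)=x$ and $0<b<x<1$. Define $Q$ by $dQ/dP=b/x$ on $A$ and $dQ/dP=(1-b)/(1-x)$ off $A$. Let $\mathcal E$ be an event determined by $t$ observations and the seed.
\begin{enumerate}[label=(\roman*)]
\item For $a\in[0,1]$, we have $\PP_P(\mathcal E)\le\PP(\Bin(t,x)>ta)+e^{t\kl(a,b)}\,\PP_Q(\mathcal E)$.
\item Assume \eqref{eq:regime}, $x=x_\xi$, $b=p+o(t^{-1/2})$ and $\PP_Q(\mathcal E)=O(\eps\sqrt{t\Lambda})$. Then $\limsup\PP_P(\mathcal E)\le\Phi(\xi)$.
\end{enumerate}
\end{lemma}

For Theorem~\ref{thm:envelope}(a), let $P$ be the law with CDF $F$, and let $r$ be the largest number with $F(r)=x$. Take $A=(-\infty,r]$ and $\mathcal E=\{\hq_t\le r\}$. Under $P$, the event $\mathcal E$ is $\{M_t\le x\}$. The tilted law $Q$ has a continuous CDF, and on $\mathcal E$ the $Q$-content of the reported set is at most $b$. Proposition~\ref{prop:floor} under $Q$ gives
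\[
(p-b)\,\PP_Q(\mathcal E)\le\eps .
\]
Lemma~\ref{lem:tilt}(i) now yields the first inequality. For the second, take $a=1$ and $b=pt/(t+1)$, and let $x\uparrow1$. For Theorem~\ref{thm:envelope}(b), take $x=x_\xi$ and $b=p-(t\Lambda)^{-1/2}$, and apply Lemma~\ref{lem:tilt}(ii).

For Theorem~\ref{thm:online}(c), let $n=t-m_j$, so that $n/t=1-o(\Lambda^{-1/2})$. Lemma~\ref{lem:kl} with $b=\rho$, followed by \eqref{eq:y}, shows that eventually
\[
(n+1)\kl(a_+,\rho)\ge\frac\Lambda2+(c-o(1))\sqrt\Lambda\ge\frac{y_t}2\ge\log\frac1{\delta_j}.
\]
Also $\rho<a_+<1$ eventually. The Chernoff bound $\PP(\Bin(n+1,\rho)>(n+1)a_+)\le e^{-(n+1)\kl(a_+,\rho)}$ then gives $k(n,\delta_j)\le(n+1)a_+$. Consequently
\[
\PP(M_t\le x_\xi)\ge\PP\big(\Bin(n,x_\xi)\ge(n+1)a_+\big)=\Phi(\xi-c/\sigma_*)+o(1).
\]
Letting $c\downarrow0$ proves the claim. The case $m_j=0$, combined with Theorem~\ref{thm:envelope}(b), gives Theorem~\ref{thm:envelope}(c). \qed

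\begin{proof}[Proof of Lemma~\ref{lem:kl}]
The inequalities $2(a-p)^2\le\kl(a,p)\le(a-p)^2/\sigma^2$ give
\[
\sigma\sqrt{\Lambda/(2t)}\le p_*-p\le\tfrac12\sqrt{\Lambda/t}.
\]
In particular, $p<a_-<a_+<1$ eventually. The convex function $a\mapsto t\kl(a,p)$ equals $0$ at $p$ and $\Lambda/2$ at $p_*$. The line through these two points has slope at least $\sqrt{t\Lambda}$. The function lies below this line at $a_-$ and above it at $a_+$, which proves both bounds for $b=p$. Finally, $\partial_u\kl(a,u)=(u-a)/\{u(1-u)\}$. Replacing $p$ by $b$ therefore changes $t\kl(a_\pm,\cdot)$ by $t\cdot o(t^{-1/2})\cdot O(\sqrt{\Lambda/t})=o(\sqrt\Lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $\bar S$ be the fraction of the $t$ observations that lie in $A$. The likelihood ratio of $P^{\otimes t}$ to $Q^{\otimes t}$ is $\exp\{t\kl(\bar S,b)-t\kl(\bar S,x)\}$. It increases with $\bar S$ because $x>b$. On $\{\bar S\le a\}$ it is therefore at most $e^{t\kl(a,b)}$, which proves (i).

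For (ii), take $a=a_-$. Since $\eps\sqrt t=e^{-\Lambda/2}$, Lemma~\ref{lem:kl} bounds the second term in (i) by $O(\sqrt\Lambda\,e^{-(c-o(1))\sqrt\Lambda})$, which tends to zero. The first term is $\Phi(\xi+c/\sigma_*)+o(1)$. Let $c\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

Let $F$ be continuous. Write $R_0$ for the test score, and take $U=F(R_0)$ and $U_i=F(R_i)$. For any threshold procedure, define the \emph{exclusion time} $\tau=\inf\{t:R_0>\hq_t\}$. Then $\PP(\tau<\infty)=1-\E[\inf_tM_t]$. So \eqref{eq:tuc} says exactly that $\PP(\tau<\infty)\le\alpha$.

Put $X_t^\lambda=H(t)\ell'(U)-\lambda$ and $X^\lambda_\infty=0$. We have
\[
\E[\ell(M_t)]=\E[\ell'(U)\mathbf 1\{R_0\le\hq_t\}]\ge\E[\ell'(U)\mathbf 1\{\tau>t\}].
\]
Multiplying by $h(t)$ and summing gives
\begin{equation}\label{eq:lagrange}
\mathcal R_F\ge\ell(1)-\lambda\,\PP(\tau<\infty)-\E[X^\lambda_\tau],
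\end{equation}
with equality if the thresholds are nonincreasing in $t$. Let $v(\lambda)$ be the supremum of $\E[X^\lambda_{\tau'}]$ over randomized $(\mathcal G_t)$-stopping times $\tau'$ with values in $\{1,2,\dots,\infty\}$. Since $X_t^\lambda\le0$ for $t>N(\lambda)$, we may restrict to values in $\{1,\dots,N(\lambda),\infty\}$. An exclusion time need not be such a stopping time, because it may use the numerical scores. The next lemma handles this.

\begin{lemma}\label{lem:ramsey}
For every threshold procedure and every $\lambda>0$, we have $\inf_F\E_F[X_\tau^\lambda]\le v(\lambda)$, where the infimum is over continuous $F$.
\end{lemma}

We first solve the stopping problem. By \eqref{eq:urn}, $w_t(S_t)=\E[\ell'(U)\mid\mathcal G_t]$, which is a martingale. For $t\le N+1$, put
\[
G_t=\E[X_t^\lambda\mid\mathcal G_t]=H(t)w_t(S_t)-\lambda,\qquad W_t=G_t+D_t(S_t).
\]
Then $W_{N+1}=0$, and \eqref{eq:dp} says that $W_t=\max\{G_t,\E[W_{t+1}\mid\mathcal G_t]\}$ for $t\le N$. Thus $W$ is a supermartingale dominating the reward, with time $N+1$ standing for never stopping. It is a martingale up to the first time it equals the reward. By optional stopping \citep{chow1971}, $v(\lambda)=\E[W_1]$, and this value is attained by
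\[
\tau^\lambda=\inf\{t\le N:D_t(S_t)=0\}.
\]
Each $w_t$ is nondecreasing. The average in \eqref{eq:dp} lies between $D_{t+1}(s+1)$ and $D_{t+1}(s)$, so backward induction shows that each $D_t$ is nonincreasing with values in $[0,\lambda]$. Hence $\tau^\lambda=\inf\{t:S_t\ge k_t^\lambda\}$. By \eqref{eq:urn}, this is the exclusion time of $\hq^{\,\lambda}$.

Next we choose the multipliers. Let $a(\lambda)=\PP(\tau^\lambda<\infty)$. Then $a(1)=0$, because $N(1)=0$. Let $t_1$ be the first point in the support of $h$, and put $\lambda_0=h(t_1)w_{t_1}(0)/2\in(0,1)$. At $\lambda_0$ we have $N\ge t_1$ and $D_{t_1}\equiv0$, so $a(\lambda_0)=1$.

Bisection of $[\lambda_0,1]$ gives two sequences with a common limit $\lambda^*$, with $a\ge\alpha$ along the first and $a\le\alpha$ along the second. Since $N(\lambda)\le N(\lambda_0)$, only finitely many distinct rank sequences occur. After passing to subsequences, the rules are constant, say $\hq^{\,\lambda_1}$ and $\hq^{\,\lambda_2}$. Both $v(\lambda)$ and $\E[X^\lambda_{\tau'}]$ are 1-Lipschitz in $\lambda$, so both $\tau^{\lambda_1}$ and $\tau^{\lambda_2}$ attain $v(\lambda^*)$.

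Choose $\theta$ with $\theta a(\lambda_1)+(1-\theta)a(\lambda_2)=\alpha$. The mixture has $\E[\inf_tM_t]=p$ for continuous $F$. The inequality $F(R_{k:t})\ge U_{k:t}$ gives \eqref{eq:tuc} for every other $F$. This proves (a). Equality in \eqref{eq:lagrange} gives (b), with
\[
\mathcal R^*=\ell(1)-\lambda^*\alpha-v(\lambda^*).
\]
Part (c) follows from \eqref{eq:lagrange} and Lemma~\ref{lem:ramsey} at $\lambda^*$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
Fix $\zeta>0$, and write $N=N(\lambda)$ and $X_t=X_t^\lambda$. For $t\le N$ and distinct positive integers $n_0,\dots,n_t$, let $\pi_t(n_0,\dots,n_t)$ be the probability that $\tau=t$ when $R_0,\dots,R_t$ are independent and $R_s$ is uniform on the block $[n_s,n_s+1)$. Color each $(t+1)$-element set of positive integers by the list of values of $\lfloor\pi_t/\zeta\rfloor$ over its $(t+1)!$ orderings.

Ramsey's theorem states that if the subsets of a given finite size of an infinite set receive finitely many colors, then some infinite subset has all such subsets of one color. Apply it for $t=1,\dots,N$ in turn. We obtain an infinite set $I$ on which each $\zeta\lfloor\pi_t/\zeta\rfloor$ depends only on the relative order of its arguments. Let $\Pi_t$ be its value at the relative order of $U,U_1,\dots,U_t$. Then $\Pi_t$ is nonnegative and $\mathcal G_t$-measurable. Also $\sum_{t\le N}\Pi_t\le1$, because every ordering of $N+1$ points is realized in $I$ and the events $\{\tau=t\}$ are disjoint. So the $\Pi_t$ define a randomized stopping time, and
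\[
\sum_{t\le N}\E[X_t\Pi_t]\le v(\lambda).
\]

Let $F$ be uniform on the union of $m$ blocks indexed by elements of $I$. Let $\mathcal B$ be the $\sigma$-field that records the blocks of $R_0,\dots,R_N$. These blocks are distinct except with probability at most $(N+1)^2/m$. When they are distinct, $\Pi_t$ is determined by $\mathcal B$ and $|\PP(\tau=t\mid\mathcal B)-\Pi_t|\le\zeta$. Since $\ell'$ is monotone with values in $[0,1]$, we also have $\E|X_t-\E[X_t\mid\mathcal B]|\le1/m$. As $|X_t|\le1+\lambda$, it follows that
\[
\big|\E[X_t\mathbf 1\{\tau=t\}]-\E[X_t\Pi_t]\big|\le\frac2m+(1+\lambda)\Big(\zeta+\frac{(N+1)^2}m\Big).
\]
Finally, $\E_F[X_\tau]\le\sum_{t\le N}\E[X_t\mathbf 1\{\tau=t\}]$, because $X_t\le0$ for $t>N$. Let $m\to\infty$ and then $\zeta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}\label{pf:size}

Put $x=x_\xi$, $\gamma=\gamma_x$ and $A=\{f\ge\gamma\}$. Since $x\to p$, assumption \ref{a:margin} eventually applies, and $\gamma$ stays bounded because $\gamma_x$ is monotone in $x$. The Neyman--Pearson lemma gives $L(A)=V_P(x)$. We also use Lyapunov's convexity theorem in the following form. If $Q$ has a density and $\theta\in[0,1]$, then every measurable $C$ has a subset $C'$ with $L(C')=\theta L(C)$ and $Q(C')=\theta Q(C)$.

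\paragraph{Part (a).}
Let $\eta=t^{-1/2}\{\Lambda^{-1/2}+(\Lambda/\sqrt t)^{1/2}\}$. Then
\[
(t\Lambda)^{-1/2}\le\eta=o(t^{-1/2}),\qquad \Lambda/t=o(\eta).
\]
Let $Q$ be the tilt of Lemma~\ref{lem:tilt} with $b=p-2\eta$, and let $q$ be its density. By Lemma~\ref{lem:kl}, $dQ/dP=1+O(\sqrt{\Lambda/t})$ uniformly. For every $C$ with $L(C)\le L(A)$,
\[
Q(C)-Q(A)\le\int_{C\setminus A}(q-\gamma)+\int_{A\setminus C}(\gamma-q)\le\int_{A^c}(q-\gamma)_++\int_A(\gamma-q)_+ .
\]
The last two integrands are nonzero only where $\gamma$ lies between $f$ and $q$. At such points, both the integrand and $|f-\gamma|$ are $O(\sqrt{\Lambda/t})$. By \ref{a:margin}, the right side is $O(\Lambda/t)=o(\eta)$. Since $Q(A)=b$, eventually $Q(\hC_t)\le p-\eta$ on the event $\mathcal E=\{L(\hC_t)\le V_P(x)\}$.

We next bound the residual overcoverage under $Q$. If $Q(C)>p$, Lyapunov's theorem gives $V_Q(p)\le pL(C)/Q(C)$. So for every $C$,
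\[
(Q(C)-p)_+\le\frac{p}{V_Q(p)}\,(L(C)-V_Q(p))_+ .
\]
Eventually $Q\le2P$, and hence $V_Q(p)\ge V_P(p/2)>0$. By \eqref{eq:volfloor}, $\Delta=O(\eps)$ under $Q$. Proposition~\ref{prop:floor} then gives $\PP_Q(\mathcal E)=O(\eps/\eta)=O(\eps\sqrt{t\Lambda})$, and Lemma~\ref{lem:tilt}(ii) proves (a).

\paragraph{Part (b).}
We first check membership in $\mathcal S(\eps)$. Let $Q$ have density $q$. Theorem~\ref{thm:online}(a) gives \eqref{eq:st}. Write $C=\hC_N$, which is a superlevel set of $\hf=\hf_{\lfloor\log_2N\rfloor}$. Take any $A_0$ with $Q(A_0)\ge p$ and $\theta:=L(C)-L(A_0)>0$. By Lyapunov's theorem, we can add a fraction $\theta$ of $A_0^c$ to $A_0$. This gives a set $A_1$ with $L(A_1)\le L(C)$ and $Q(A_1)\ge p+\theta\alpha$. Since $C$ is a superlevel set of $\hf\ge0$, we have $\int_C\hf\ge\int_{A_1}\hf$. Hence $Q(C)\ge p+\theta\alpha-\|\hf-q\|_1$. Taking the supremum over $A_0$ yields
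\[
(L(C)-V_Q(p))_+\le\frac{(Q(C)-p)_++\|\hf-q\|_1}{\alpha}.
\]
By \ref{a:est}, the scores have continuous distributions under $Q$ and $\E_Q\|\hf-q\|_1\to0$. Theorem~\ref{thm:online}(b) now gives \eqref{eq:volfloor}.

It remains to compute the limit under $P$. Let $\omega=\sup_z|\hf_j(z)-f(z)|$, and suppose that $L(\hC_t)>L(A)$. Since $\hf_j$ has no flat pieces, it has a superlevel set $C'\subseteq\hC_t$ with $L(C')=L(A)$. The sets $A\setminus C'$ and $C'\setminus A$ then have a common volume $u$. For $z\in A\setminus C'$ and $z'\in C'\setminus A$ we have $\hf_j(z)\le\hf_j(z')$, and therefore
\[
\gamma\le f(z)\le f(z')+2\omega<\gamma+2\omega .
\]
Thus $u\le2K\omega$ by \ref{a:margin}, and $P(A)-P(C')\le2\omega u\le4K\omega^2$. We have shown that $L(\hC_t)>V_P(x_\xi)$ implies $M_t\ge x_\xi-4K\omega^2$. Since $\omega^2=o_\PP(t^{-1/2})$, for every $\xi'<\xi$,
\[
\PP_P\big(L(\hC_t)\le V_P(x_\xi)\big)\ge\PP_P(M_t\le x_{\xi'})-o(1).
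\]
By Theorem~\ref{thm:online}(c), the lower limit of the right side is at least $\Phi(\xi')$. Let $\xi'\uparrow\xi$ and combine with part (a). \qed

\end{document}
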